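\documentclass[conference, onecolumn, letterpaper]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm, bbm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ein}{e_{\mathrm{in}}}
\newcommand{\eout}{e_{\mathrm{out}}}

\begin{document}
\title{The Communication and Entanglement Costs of\\ Gaussian State Conversion Are Given by a Single Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two parties who share a quantum state with an inaccessible reference must in general communicate in both directions to convert it into another state.
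We determine the optimal rates of forward communication, backward communication and net entanglement for every pair of pure Gaussian states, bosonic or fermionic, with the same reference marginal.
The setting is that of many copies and vanishing error, with arbitrary local operations, free shared randomness and any number of rounds.
The three minima are attained together and are given by an explicit one-dimensional integral.
A special case is the cost of exchanging the two parts of any bosonic Gaussian state.
Using a minimax argument, we also obtain the exact asymptotic cost of simulating any free-fermion gate on worst-case inputs, which covers all two-qubit controlled gates.
\end{abstract}

\section{Introduction}
We study the resources that two distant parties need in order to carry out a joint quantum operation.
When information flows one way, the answer is known.
State splitting and state redistribution~\cite{DY} give the cost for a known input, and the quantum reverse Shannon theorem~\cite{QRST} gives the cost for an unknown one.
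Cao, Jain and Tomamichel~\cite{CJT} showed that a minimax theorem reduces the second problem to the first.

Much less is known when information must flow both ways.
The basic example is a nonlocal gate.
A two-qubit controlled gate can be implemented with one ebit and one bit in each direction~\cite{EJPP}, and weak gates need less entanglement~\cite{CDKL,SS}.
Lower bounds come from the capacities of the gate~\cite{BHLS}.
Wakakuwa, Soeda and Murao~\cite{WSM} found the asymptotic cost of two-round protocols, under a condition on the decay of the error, and the unrestricted cost of Clifford gates.
A second example is the exchange of the two parts of a state, for which Oppenheim and Winter~\cite{OW} gave upper and lower bounds.
Touchette's quantum information complexity~\cite{Tou} expresses the communication cost of such tasks as an infimum over single-copy protocols.
The difficulty is that neither the number of rounds nor the dimensions in this infimum are bounded.

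In this paper, we solve the two-way problem for all pure Gaussian states on finitely many modes.
We associate with such a state a matrix function $W(t)$, $0<t<1$, which is a Schur complement of its two-point function.
The forward cost is an integral of the positive logarithms of the eigenvalues of $W_{\mathrm{final}}(t)^{-1}W_{\mathrm{initial}}(t)$.
The negative logarithms give the backward cost, and the entanglement cost differs from either by a change in entropy (Theorem~\ref{thm:main}).
The converse applies to all protocols, Gaussian or not.
With the minimax argument of~\cite{CJT}, we then find the cost of every free-fermion gate on worst-case inputs (Theorem~\ref{thm:gate}).
All rates are asymptotic, with vanishing error, free shared randomness and no limit on the number of rounds.
Bosonic gates are covered only on independent copies of a known Gaussian input.

We first define the two tasks.
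Second, we prove an achievability bound and a converse bound for all states with finite entropies.
The former raises and lowers the information held by one party in many steps, and the latter reveals the reference in many steps.
Third, we show that the two bounds meet for Gaussian states as the steps become infinitesimal.
A similar limit gives the classical information complexity of the AND function~\cite{BGPW}.
Lastly, we treat gates.

\section{State Conversion and Gate Simulation}
Hilbert spaces are separable.
The entropy $H$ and the mutual information $I$ are measured in bits.
We write $x^+=\max\{x,0\}$, and $\Phi$ denotes an ebit.

A \emph{protocol} between Alice and Bob has a fixed finite schedule of classical messages with finite alphabets.
In each round, one party applies an arbitrary local operation and sends a message.
Shared randomness is free.
The parties start with $\ein$ ebits and must return $\eout$ ebits.

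In \emph{state conversion} we are given pure states $\psi_{ABR}$ and $\phi_{A'B'R}$ with $\psi_R=\phi_R$ and with finite marginal entropies.
Alice starts with $A$ and ends with $A'$, Bob starts with $B$ and ends with $B'$, and nobody acts on the reference $R$.
A triple $(C_\to,C_\leftarrow,E)$ is \emph{achievable} if for every $\delta>0$ there are protocols, one for each large $n$, such that
\begin{itemize}
\item Alice sends at most $n(C_\to+\delta)$ bits and Bob sends at most $n(C_\leftarrow+\delta)$ bits,
\item $\ein-\eout\le n(E+\delta)$ and $\ein,\eout=O(n)$,
\item on input $\psi^{\otimes n}$, the fidelity of the output with $\phi^{\otimes n}\otimes\Phi^{\otimes\eout}$ tends to one.
\end{itemize}
A negative $E$ means that entanglement is gained.
The condition $\ein=O(n)$ excludes embezzling.
State splitting, merging, redistribution and exchange are all instances of this task.

In \emph{gate simulation} we are given a unitary $U$ on finite-dimensional systems $AB$.
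Achievable triples are defined in the same way, with two changes.
We require $\eout=0$, and the fidelity with the output of $U^{\otimes n}$ must tend to one \emph{uniformly over all inputs} on $A^nB^n$ and a reference.

All regions in this paper have the following form, with a single parameter $u$:
\begin{equation}\label{eq:region}
\Reg(u):=\left\{(C_\to,C_\leftarrow,E)\ \middle|\
\begin{aligned}
C_\to&\ge u,\\
C_\leftarrow&\ge u-I(R:B')_\phi+I(R:B)_\psi,\\
E&\ge u+H(A')_\phi-H(A)_\psi
\end{aligned}\right\}.
\end{equation}

\section{State Conversion via State Redistribution}
Our protocols are sequences of state redistributions.
We use the following one-shot form of that primitive.
It is known~\cite{YBW,BCT}, and Appendix~\ref{app:redist} gives a proof that keeps track of the entanglement.

\begin{lemma}\label{lem:redist}
Let $\xi_{SMTR}$ be pure with $M$ finite-dimensional, where the sender holds $SM$ and the receiver holds $T$.
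Let $\epsilon\in(0,1)$ and $a+b\ge0$.
Suppose that $\xi_{MTR}$ and $\xi_{MSR}$ are within $\epsilon$, in trace norm, of subnormalized states that are bounded by $2^a\,\one_M\otimes\sigma_{TR}$ and $2^b\,\one_M\otimes\sigma'_{SR}$ respectively, for some finite-rank states $\sigma,\sigma'$.
Then $M$ can be transferred to the receiver with error $O(\sqrt\epsilon)$, using at most $a+b+4\log(2/\epsilon)$ bits and a net amount of at most $b+2\log(2/\epsilon)$ ebits.
The message length, $\ein$ and $\eout$ depend only on $a,b,\epsilon$ and $\dim M$, and are $O(\log\dim M+|a|+|b|+\log(2/\epsilon))$.
\end{lemma}

A \emph{zigzag} from $\psi$ to $\phi$ is a sequence of states $\rho^j_{B_jR}$, $0\le j\le r$, with finite marginal entropies, that starts at $\psi_{BR}$ and ends at $\phi_{B'R}$.
Of any two consecutive states, one must be obtainable from the other by a channel on Bob's system.
The \emph{ascent} of the zigzag is
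\begin{equation*}
u:=\sum_{j=1}^{r}\big(I(R:B_j)-I(R:B_{j-1})\big)^+ .
\end{equation*}
This is a form of the information cost of~\cite{Tou}.

\begin{proposition}\label{prop:ach}
If there is a zigzag from $\psi$ to $\phi$ with ascent $u$, then every triple in $\Reg(u)$ is achievable.
\end{proposition}
\begin{proof}
First let $\xi_{SMTR}$ be any pure state with finite marginal entropies.
Apply the $\delta$-typical projectors of $S^n$, $M^n$ and $(TR)^n$ to $\xi^{\otimes n}$.
This changes the state by $o(1)$.
The resulting marginal on $(MTR)^n$ has norm at most $2^{-n(H(S)-\delta)}$, and its support in $(TR)^n$ has dimension at most $2^{n(H(TR)+\delta)}$.
Since $H(TR)=H(MS)$, the first hypothesis of Lemma~\ref{lem:redist} holds on the typical subspace of $M^n$ with $a=n(H(M|S)+2\delta)$.
Likewise, the second holds with $b=n(H(M|T)+2\delta)$.
Thus $M$ can be transferred at the rates of~\cite{DY}, namely
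\begin{equation}\label{eq:rates}
H(M|S)+H(M|T)=I(M:R|T)\ \text{ bits}\qquad\text{and}\qquad H(M|T)\ \text{ ebits}.
\end{equation}

Now let Alice hold a system $A_j$ that purifies $\rho^j$.
Suppose that $\rho^{j-1}$ is obtained from $\rho^j$ by a channel, with isometry $B_j\to B_{j-1}M$.
Then $H(M)\le H(B_j)+H(B_{j-1})<\infty$, and the resulting state on $A_jMB_{j-1}R$ purifies $\rho^{j-1}$.
By Uhlmann's theorem, Alice can produce this state from $A_{j-1}$.
She transfers $M$, and Bob inverts the isometry.
By~\eqref{eq:rates}, this costs $I(R:B_j)-I(R:B_{j-1})$ forward bits and
\begin{equation*}
H(B_j)-H(B_{j-1})=H(A_j)-H(A_{j-1})+I(R:B_j)-I(R:B_{j-1})
\end{equation*}
ebits, where we used $H(A_j)=H(R)+H(B_j)-I(R:B_j)$.
If instead $\rho^j$ is obtained from $\rho^{j-1}$, Bob applies the isometry of the channel and transfers its environment to Alice.
This costs $I(R:B_{j-1})-I(R:B_j)$ backward bits and $H(A_j)-H(A_{j-1})$ ebits.
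Summing over $j$ gives the corner point of~\eqref{eq:region}.
\end{proof}

For the converse, a \emph{chain} is a sequence of channels $R=X_r\to X_{r-1}\to\dots\to X_0$, where $X_0$ is trivial and all outputs have finite entropy.
Its \emph{variation} is
\begin{equation*}
v:=\sum_{k=1}^{r}(\Delta_k-\Delta_{k-1})^+,\qquad \Delta_k:=I(X_k:B')_\phi-I(X_k:B)_\psi .
\end{equation*}
Dividing the reference between the parties is the idea behind the converse in~\cite{OW}.
Here we use many nested divisions and add up the increases.

\begin{proposition}\label{prop:conv}
If there is a chain with variation $v$, then every achievable triple lies in $\Reg(v)$.
The two bounds on communication remain valid if the parties may use an arbitrary finite-dimensional entangled state for free.
\end{proposition}
\begin{proof}
Let the parties keep everything that they would discard, and call their total systems $\tilde A$ and $\tilde B$.
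Let $\Theta$ consist of the shared randomness and the messages sent so far.
Given $\Theta$, the state of $\tilde A\tilde BR^n$ is pure.
Dilating the chain identifies $R$ isometrically with $X_k\bar X_k$, where $\bar X_k$ is a subsystem of $\bar X_{k-1}$.
We follow the quantities
\begin{equation*}
h_k:=H(\tilde BX_k^n|\Theta)=H(\tilde A\bar X_k^n|\Theta),
\end{equation*}
which are finite at the start and are unchanged by local isometries.

A message $M$ from Alice lowers $h_k$ by $I(M:\tilde BX_k^n|\Theta)$.
This is nondecreasing in $k$ by data processing.
A message $M$ from Bob lowers $h_k$ by $I(M:\tilde A\bar X_k^n|\Theta)$, which is nonincreasing in $k$.
Each decrement lies between zero and the length of the message.
The total decrease of $h_k$ is therefore $d_k=\alpha_k+\beta_k$, where
\begin{equation*}
0\le\alpha_0\le\dots\le\alpha_r\le n(C_\to+\delta),\qquad n(C_\leftarrow+\delta)\ge\beta_0\ge\dots\ge\beta_r\ge0 .
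\end{equation*}
It follows that
\begin{equation}\label{eq:var}
\sum_k(d_k-d_{k-1})^+\le\alpha_r\le\min\{n(C_\to+\delta),\,d_r\},\qquad
\sum_k(d_{k-1}-d_k)^+\le n(C_\leftarrow+\delta).
\end{equation}

The target state is pure.
Hence the final state is within $o(1)$ of an \emph{ideal state} which, given $\Theta$, is the product of $\phi^{\otimes n}\otimes\Phi^{\otimes\eout}$ with a pure state of the remaining systems.
By the continuity estimates in Appendix~\ref{app:cont}, the final state satisfies
\begin{equation}\label{eq:cont}
I(X_k^n:\tilde B\Theta)=nI(X_k:B')_\phi+o(n),\qquad H(\tilde A|\Theta)\ge nH(A')_\phi+\eout-o(n).
\end{equation}
Since $h_k-h_0=nH(X_k)-I(X_k^n:\tilde B\Theta)$ at all times, the first estimate gives $d_k-d_0=n\Delta_k+o(n)$.
The two sums in~\eqref{eq:var} are thus $nv+o(n)$ and $n(v-\Delta_r)+o(n)$.
Since $h_r=H(\tilde A|\Theta)$, the second estimate gives $d_r\le n(H(A)_\psi-H(A')_\phi+E+\delta)+o(n)$.
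Letting $n\to\infty$ and then $\delta\to0$ proves the three bounds.
The form of the shared entanglement was used only in the bound on $d_r$.
\end{proof}

\section{Gaussian Analysis}
We now show that the infimum of the ascents equals the supremum of the variations when $\psi$ and $\phi$ are Gaussian.
Bosons and fermions are treated together; see~\cite{Wee,Bra} for background.

A system of $m$ modes has Hermitian field operators $x_1,\dots,x_{2m}$.
For bosons, $[x_j,x_k]=2i(\Omega_0)_{jk}$, where $\Omega_0$ is the standard symplectic form.
For fermions, $x_jx_k+x_kx_j=2\delta_{jk}$.
We represent fermions on qubits by the Jordan--Wigner transformation, in the order $A,B,R$.
Copies are ordinary tensor copies of these qubits, and no superselection rule is imposed.
First moments can be removed by local displacements, so we take them to be zero.
A Gaussian state is then determined by
\begin{equation*}
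L(t):=V+it\Omega,\qquad\text{where } V_{jk}+i\Omega_{jk}=\langle x_jx_k\rangle,\quad -1\le t\le1 .
\end{equation*}
Here $V$ is real symmetric and $\Omega$ is real antisymmetric.
The only other constraints are $L(1)\ge0$, together with $\Omega=\Omega_0$ for bosons and $V=\one$ for fermions.
We write $L_S$ for the diagonal block of a subsystem $S$, and $L_{S,T}$ for an off-diagonal block.

More generally, a \emph{pencil} is a function $N(t)=V+it\Omega$ of even size, with real $V=V^T>0$, real $\Omega=-\Omega^T$ and $N(1)\ge0$.
For bosons we also require $\Omega$ to be invertible.
Note that $N(-t)=\overline{N(t)}$, and that $N(t)>0$ for $|t|<1$.
A real congruence $N\mapsto C^TNC$ turns any pencil into that of a Gaussian state.

We need two standard facts.
Put
\begin{equation}\label{eq:mu}
d\mu(t):=\frac{dt}{2\,w(t)\ln2}\quad\text{on }(0,1),\qquad
w(t):=\begin{cases}1&\text{for bosons,}\\ t^2&\text{for fermions.}\end{cases}
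\end{equation}
\begin{itemize}
\item[(G1)] A Gaussian state of $m$ modes has entropy $mc+\int\ln\det L\,d\mu$, where $c=\log(e/2)$ for bosons and $c=1$ for fermions.
\item[(G2)] Let $L_S$ and $L_{S'}$ be pencils of Gaussian states, and let $F$ be real with $L_{S'}\ge F^TL_SF$ on $[-1,1]$.
Then there is a channel $S\to S'$ that maps every Gaussian state with blocks $L_T,L_{T,S},L_S$ to the Gaussian state with blocks $L_T,L_{T,S}F,L_{S'}$.
\end{itemize}
To check (G1), pass to normal modes, where $\det L$ is a product of factors $\nu^2-t^2$ for bosons and $1-\nu^2t^2$ for fermions.
Integrating one factor gives $\frac{\nu+1}2\log\frac{\nu+1}2-\frac{\nu-1}2\log\frac{\nu-1}2$ in the first case and the binary entropy of $\frac{1+\nu}2$ in the second, as required.
Representations of this kind are familiar for free fields~\cite{CH}.
The hypothesis of (G2) is the complete-positivity condition for a Gaussian channel~\cite{Wee,Bra}.
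For fermions, $S$ will always be at one end of the Jordan--Wigner order.
The channel appends modes at that end, applies a Gaussian unitary and discards modes at that end, so it does not act on the qubits of $T$.

Define the Schur complements
\begin{equation}\label{eq:W}
W_B:=L_R-L_{R,B}L_B^{-1}L_{B,R}\ \ \text{for }\psi,\qquad
W_{B'}:=L_R-L_{R,B'}L_{B'}^{-1}L_{B',R}\ \ \text{for }\phi .
\end{equation}
They are positive definite for $|t|<1$.
Let $\kappa_i(t)$ be the eigenvalues of $W_{B'}(t)^{-1}W_B(t)$, and set
\begin{equation}\label{eq:K}
K_\to:=\int\sum_i(\ln\kappa_i)^+\,d\mu,\qquad K_\leftarrow:=\int\sum_i(-\ln\kappa_i)^+\,d\mu .
\end{equation}
By (G1), $I(R:B)=\int(\ln\det L_R-\ln\det W_B)\,d\mu$, and similarly for $B'$.
As $W_B,W_{B'}\le L_R$, both integrals in~\eqref{eq:K} are finite, and
\begin{equation}\label{eq:diff}
K_\to-K_\leftarrow=I(R:B')_\phi-I(R:B)_\psi .
\end{equation}
Pure normal modes of $\psi_R$ factor out of both states and do not affect~\eqref{eq:K}.
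We remove them, so that $L_R(t)>0$ on all of $[-1,1]$.

Both zigzags and chains will be built from the set $\cZ$ of functions
\begin{equation*}
Z(t)=YN(t)^{-1}Y^T,\qquad 0\le t<1,
\end{equation*}
where $N$ is a pencil of any size and $Y$ is a real matrix with as many rows as $L_R$.
Direct sums show that $\cZ$ is a convex cone.
The key fact is that the pointwise order on $\cZ$ is always induced by a matrix that does not depend on $t$.
When $Y$ has one row, this is close to Ameur's theorem on Hilbert couples~\cite{Ame}.
We deduce it from the following result.

\begin{theorem}[Li and Sze~{\cite[Theorem~2.2]{LS}}]\label{thm:LS}
Let $\Lambda$ be a complex square matrix.
If the Hermitian part of $e^{-i\theta}\Lambda$ has at least $k$ nonnegative eigenvalues for every real $\theta$, then $J^\dagger\Lambda J=0$ for some isometry $J$ with $k$ columns.
\end{theorem}

\begin{lemma}\label{lem:order}
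If $Y_1N_1^{-1}Y_1^T\le Y_2N_2^{-1}Y_2^T$ on $[0,1)$, then there is a real matrix $F$ such that $Y_1=Y_2F$ and $F^TN_2F\le N_1$ on $[-1,1]$.
\end{lemma}
\begin{proof}
By complex conjugation, the hypothesis holds on $(-1,1)$.
Let $k$ be the size of $N_1$.
On the complex vector space $\{(y,z):Y_1y=Y_2z\}$, let $Q_t$ be the Hermitian matrix of the form $y^\dagger N_1(t)y-z^\dagger N_2(t)z$.
It is affine in $t$.

For fixed $|t|<1$, the hypothesis gives a contraction $C_t$ with $Y_1N_1^{-1/2}=Y_2N_2^{-1/2}C_t$.
The graph of $N_2^{-1/2}C_tN_1^{1/2}$ lies in our space, and the form is nonnegative on it.
So $Q_t$ has at least $k$ nonnegative eigenvalues.

Consider $\Lambda=(Q_1+iQ_{-1})\oplus(-\one_k)\oplus(-i\one_k)$.
The Hermitian part of $e^{-i\theta}\Lambda$ is
\begin{equation*}
(\cos\theta\,Q_1+\sin\theta\,Q_{-1})\oplus(-\cos\theta\,\one_k)\oplus(-\sin\theta\,\one_k).
\end{equation*}
If $\cos\theta$ and $\sin\theta$ are both positive, the first block is a positive multiple of some $Q_t$ with $|t|<1$.
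Otherwise one of the last two blocks is nonnegative.
Theorem~\ref{thm:LS} therefore gives an isometry with blocks $J_0,J_1,J_2$ such that
\begin{equation*}
J_0^\dagger Q_1J_0=J_1^\dagger J_1,\qquad J_0^\dagger Q_{-1}J_0=J_2^\dagger J_2 .
\end{equation*}
A vector annihilated by $J_0$ is also annihilated by $J_1$ and $J_2$, so $J_0$ is injective.
Its range is a $k$-dimensional subspace on which every $Q_t$ with $|t|\le1$ is nonnegative.
This subspace contains no nonzero vector $(0,z)$, because $N_2(0)>0$.
It is thus the graph of a complex matrix $F$ with $Y_1=Y_2F$ and $F^\dagger N_2F\le N_1$ on $[-1,1]$.
These conditions are convex in $F$ and invariant under conjugation, so the real part of $F$ satisfies them too.
\end{proof}

An element $Z=YN^{-1}Y^T$ of $\cZ$ can be used in two ways.

\emph{As a system for Bob.}
Suppose that $wZ\le L_R$.
After a real congruence, $N$ is the pencil of a Gaussian state on a system $B_Z$.
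Join it to $R$ with the off-diagonal block $L_{R,B_Z}=Y$ for bosons and $L_{R,B_Z}=itY$ for fermions.
The Schur complement is $L_R-wZ\ge0$, so this defines a Gaussian state on $B_ZR$.
By (G1), its mutual information and the derivative of this quantity in a direction $D$ are
\begin{equation}\label{eq:I}
\cI(Z)=\int\big[\ln\det L_R-\ln\det(L_R-wZ)\big]d\mu,\qquad
\cI'(Z;D)=\int\tr\big[(L_R-wZ)^{-1}D\big]\,w\,d\mu .
\end{equation}
By Lemma~\ref{lem:order} and (G2), if $Z_1\le Z_2$ then $B_{Z_1}$ is obtained from $B_{Z_2}$ by a channel.
The states $\psi_{BR}$ and $\phi_{B'R}$ arise in this way from elements $Z_B$ and $Z_{B'}$, with $W_B=L_R-wZ_B$ and $W_{B'}=L_R-wZ_{B'}$.

\emph{As a channel on the reference.}
Suppose that $Y^TL_RY+N$ is a pencil, and normalize it by a real congruence.
Then (G2) with $F=Y$ gives a channel from $R$ to a system $X_Z$ with this pencil.
For $\psi$, the Schur complement of $L_B$ in the pencil of $BX_Z$ is $N+Y^TW_BY$, whose determinant is $\det N\det(\one+W_BZ)$.
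Hence $I(X_Z:B')_\phi-I(X_Z:B)_\psi$ equals
\begin{equation}\label{eq:Delta}
\Delta(Z):=\int\big[\ln\det(\one+W_BZ)-\ln\det(\one+W_{B'}Z)\big]d\mu,\qquad\text{with}\quad
\Delta'(Z;D)=\int\tr[\Gamma_ZD]\,w\,d\mu .
\end{equation}
Here $\Gamma_Z:=(\one+W_BZ)^{-1}(Z_{B'}-Z_B)(\one+ZW_{B'})^{-1}$, so that for $0<t<1$,
\begin{equation}\label{eq:Gamma}
w\,\Gamma_Z=(W_B^{-1}+Z)^{-1}-(W_{B'}^{-1}+Z)^{-1}.
\end{equation}
If $Z_1\le Z_2$, the matrix $F$ of Lemma~\ref{lem:order} satisfies $F^T(Y_2^TL_RY_2+N_2)F\le Y_1^TL_RY_1+N_1$.
By (G2), every finite increasing sequence in $\cZ$ therefore gives a chain, once we add the trivial system and $R$ at its ends.

The supposition that $Y^TL_RY+N$ is a pencil can fail only for bosons, and only through a singular imaginary part.
If $Z$ is replaced by $\gamma Z$, the determinant of that part is a polynomial in $\gamma$ which is nonzero at $\gamma=0$.
We may thus multiply the whole sequence by suitable $\gamma\to1$, and we ignore this point from now on.

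Next we show that $\cZ$ allows small steps in almost any direction.
Let $\cC$ be the real Banach space of continuous Hermitian-matrix functions on $[0,1]$ that are real at $t=0$, with the supremum norm.
Let $\cZ_c$ consist of the elements of $\cZ$ that extend continuously to $t=1$.
It contains $Z_B$ and $Z_{B'}$, since they are rational and bounded.

\begin{lemma}\label{lem:dense}
The subspace $\cZ_c-\cZ_c$ is dense in $\cC$.
\end{lemma}
\begin{proof}
For a complex vector $y$ and $0<x<1$, take $N(t)=\left(\begin{smallmatrix}1&-itx\\ itx&1\end{smallmatrix}\right)$ and $Y=\sqrt2\,(\operatorname{Re}y,\operatorname{Im}y)$.
This gives
\begin{equation*}
Z(t)=\frac{P}{1+tx}+\frac{\bar P}{1-tx}
\end{equation*}
with $P=yy^\dagger$.
So the subspace contains this function for every Hermitian $P$.
A continuous linear functional that vanishes on the subspace also vanishes on the Taylor coefficients in $x$, which are $t^k((-1)^kP+\bar P)$.
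These are the even powers of $t$ with real symmetric coefficients and the odd powers with imaginary antisymmetric coefficients.
Their span is dense in $\cC$ by the Weierstrass theorem, so the functional is zero.
\end{proof}

Let $Z^{(s)}=(1-s)Z^{(0)}+sZ^{(1)}$ be a segment in $\cZ_c$, with velocity $\dot Z=Z^{(1)}-Z^{(0)}$.
Let $D=P-Q$ with $P,Q\in\cZ_c$.
For an integer $\ell$, define the \emph{staircase}
\begin{equation*}
Z_j^-:=Z^{(j/\ell)}+Q/\ell,\qquad Z_j^+:=Z^{(j/\ell)}+P/\ell .
\end{equation*}
All these points lie in $\cZ_c$, and the steps between them are
\begin{equation}\label{eq:steps}
Z_j^+-Z_j^-=D/\ell,\qquad Z_{j+1}^--Z_j^+=(\dot Z-D)/\ell .
\end{equation}
If a functional $f$ has a derivative $f'(Z;D)$ that is continuous in $Z\in\cZ_c$ near the segment, the mean value theorem gives
\begin{equation}\label{eq:riemann}
\lim_{\ell\to\infty}\sum_{j=0}^{\ell-1}\big[f(Z_j^+)-f(Z_j^-)\big]=\int_0^1f'(Z^{(s)};D)\,ds .
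\end{equation}
Since $w\,d\mu$ is a finite measure, this applies to $\Delta$.
It also applies to $\cI$ if $L_R-wZ^{(s)}>0$ on $[0,1]$ for all $s$.

We consider achievability first.
Fix $\lambda\in(0,1)$ and take $Z^{(0)}=\lambda Z_B$ and $Z^{(1)}=\lambda Z_{B'}$.
Then $W_s:=L_R-wZ^{(s)}\ge(1-\lambda)L_R>0$.
Let
\begin{equation*}
D_*:=W_0^{1/2}\big(W_0^{-1/2}\dot ZW_0^{-1/2}\big)^+W_0^{1/2}\in\cC,
\end{equation*}
where $(\cdot)^+$ is the positive part of a Hermitian matrix.
We have $D_*\ge0$ and $D_*\ge\dot Z$.
Applying Lemma~\ref{lem:dense} to $D_*+\eta\one$ with small $\eta>0$, we find $D\in\cZ_c-\cZ_c$ that satisfies $D\ge D_*$ and is arbitrarily close to $D_*$.
By~\eqref{eq:steps},
\begin{equation*}
Z_B\ge Z^{(0)}\le Z_0^-\le Z_0^+\ge Z_1^-\le Z_1^+\ge\dots\ge Z_\ell^-\ge Z^{(1)}\le Z_{B'} .
\end{equation*}
For large $\ell$, every term satisfies $wZ\le L_R$, so this is a zigzag from $\psi$ to $\phi$.
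Let $\ell\to\infty$ and then $D\to D_*$.
By~\eqref{eq:I} and~\eqref{eq:riemann}, the ascent tends to
\begin{equation}\label{eq:ascent}
\int\!\!\int_0^1w\tr[W_s^{-1}D_*]\,ds\,d\mu\ +\ \cI(Z_{B'})-\cI(\lambda Z_{B'}).
\end{equation}
Let $y_i$ be the eigenvalues of $wW_0^{-1/2}\dot ZW_0^{-1/2}$.
Then $W_1^{-1}W_0$ has eigenvalues $\kappa_i^\lambda=(1-y_i)^{-1}$, and the inner integral is
\begin{equation*}
\sum_i\int_0^1\frac{y_i^+}{1-sy_i}\,ds=\sum_i(\ln\kappa_i^\lambda)^+ .
\end{equation*}
Since $W_0\le L_R$ and $W_1\ge W_{B'}$, this is at most the integrable function $\ln\det L_R-\ln\det W_{B'}$.
By dominated convergence, \eqref{eq:ascent} tends to $K_\to$ as $\lambda\to1$.
Hence there are zigzags with ascent at most $K_\to+\delta$ for every $\delta>0$.

For the converse, let $v^\star$ be the supremum of the variations of all chains.
Put $G:=(L_R-\lambda wZ_B)^{-1}$.
This is the $R$-block of the inverse of the pencil of the state on $B_{\lambda Z_B}R$.
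So $G\in\cZ_c$, and $G>0$ on $[0,1]$.
Take the segment from $0$ to $\tau G$, where $\tau>0$, and a direction $\tau D$ with $D\in\cZ_c-\cZ_c$ and $0\le D\le G$.
By~\eqref{eq:steps}, the staircase is now increasing, so it gives a chain.
Keeping only the steps from $Z_j^-$ to $Z_j^+$ in its variation and using~\eqref{eq:Delta} and~\eqref{eq:riemann}, we obtain
\begin{equation*}
v^\star\ge\int\tr[\Xi D]\,w\,d\mu,\qquad\text{where }\ \Xi:=\int_0^\tau\Gamma_{sG}\,ds\in\cC .
\end{equation*}
The convex set $\{D\in\cC:0\le D\le G\}$ has nonempty interior, so by Lemma~\ref{lem:dense} the inequality holds on all of it.
Choose $D=G^{1/2}\chi(G^{1/2}\Xi G^{1/2})G^{1/2}$, and let the continuous function $\chi:\mathbb{R}\to[0,1]$ increase to the indicator of $(0,\infty)$.
This yields
\begin{equation*}
v^\star\ge\int\tr\big(G^{1/2}\,w\Xi\,G^{1/2}\big)^+d\mu .
\end{equation*}
As $\lambda\to1$, we have $G\to W_B^{-1}$ pointwise on $(0,1)$.
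By~\eqref{eq:Gamma}, the eigenvalues of $G^{1/2}w\Xi G^{1/2}$ then tend to
\begin{equation*}
\int_0^\tau\Big(\frac1{1+s}-\frac1{\kappa_i+s}\Big)ds,
\end{equation*}
and these tend to $\ln\kappa_i$ as $\tau\to\infty$.
Two applications of Fatou's lemma give $v^\star\ge K_\to$.

Propositions~\ref{prop:ach} and~\ref{prop:conv} now show that the achievable region is $\Reg(K_\to)$.
With~\eqref{eq:diff}, we have proved the following.

\begin{theorem}\label{thm:main}
Let $\psi_{ABR}$ and $\phi_{A'B'R}$ be pure Gaussian states of finitely many modes, both bosonic or both fermionic, with $\psi_R=\phi_R$.
Define $K_\to$ and $K_\leftarrow$ by~\eqref{eq:mu}--\eqref{eq:K}.
A triple $(C_\to,C_\leftarrow,E)$ is achievable for the conversion of $\psi$ into $\phi$ if and only if
\begin{equation*}
C_\to\ge K_\to,\qquad C_\leftarrow\ge K_\leftarrow,\qquad E\ge K_\to+H(A')_\phi-H(A)_\psi .
\end{equation*}
The first two bounds also hold when arbitrary finite-dimensional entangled states are free.
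\end{theorem}

In particular, extra communication saves no entanglement, and extra entanglement saves no communication.
When $W_{B'}\le W_B$, the theorem reduces to state redistribution.
We give two examples in which information must flow both ways.

\emph{State exchange.}
Let $\psi$ be a Gaussian purification of a bosonic Gaussian state $\rho_{AB}$, and let $\phi$ be $\psi$ with $A$ and $B$ interchanged.
The least achievable $E$ is the \emph{uncommon information} of~\cite{OW}.
By~\eqref{eq:diff}, $K_\to-K_\leftarrow=2H(A)-2H(B)$.
The uncommon information is therefore
\begin{equation*}
\frac{K_\to+K_\leftarrow}2=\frac14\int_0^1\big\|\log\big(W_A^{-1/2}W_BW_A^{-1/2}\big)\big\|_1\,dt,
\end{equation*}
where $W_A$ is defined as in~\eqref{eq:W} with $A$ in place of $B$.

\emph{A nonlocal beam splitter.}
Let $\Pi,\Pi'$ be the projections onto two lines at angle $\theta$ in a plane, and let $0<q\le1$.
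The matrix $(\one-(1-q)\Pi')^{-1}(\one-(1-q)\Pi)$ has determinant one and trace $2+(1-q)^2q^{-1}\sin^2\theta$.
Its eigenvalues thus satisfy
\begin{equation}\label{eq:plane}
\ln\kappa=\pm2\arsinh\frac{(1-q)\,|\sin\theta|}{2\sqrt q}.
\end{equation}
Suppose that a beam splitter of transmissivity $\cos^2\theta$ acts on two independent thermal modes, each with mean photon number $(\nu-1)/2$ and purified by $R$.
For a two-mode squeezed state, the Schur complement~\eqref{eq:W} is $q=(1-t^2)/(\nu^2-t^2)$ times the pencil of the reference mode.
The beam splitter rotates by $\theta$ the reference mode with which Bob is entangled.
Each value in~\eqref{eq:plane} then occurs twice, and all three optimal rates equal
\begin{equation*}
\frac2{\ln2}\int_0^1\arsinh\frac{(\nu^2-1)\,|\sin\theta|}{2\sqrt{(1-t^2)(\nu^2-t^2)}}\,dt .
\end{equation*}

\section{Gate Simulation via State Conversion}
A \emph{free-fermion gate} is a unitary $U$ on the qubits $AB$ such that $U^\dagger x_jU=\sum_kO_{jk}x_k$ for a real special orthogonal matrix $O$.
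By the Cartan decomposition, $O=O_1O_2O_3$.
Here $O_1$ and $O_3$ are direct sums of special orthogonal matrices on $A$ and on $B$.
The factor $O_2$ rotates disjoint planes by angles $\theta_j$, each plane being spanned by one field operator of each party.
The numbers $\sigma_j=|\sin\theta_j|$ are the singular values of the off-diagonal block $O_{A,B}$.
Up to local unitaries between the factors, $U$ is then a product of the two-qubit gates $\exp(i\theta_j\,\mathsf X\otimes\mathsf X/2)$, where $\mathsf X,\mathsf Y,\mathsf Z$ denote the Pauli matrices.

The converse follows from Theorem~\ref{thm:main}.
Let $\psi$ be the maximally entangled Gaussian state with $L_{AB}=L_R=\one$ and $L_{AB,R}=it\one$, and let $\phi=U\psi U^\dagger$.
Any simulation of $U$ converts $\psi$ into $\phi$.
If $\Pi$ projects onto Bob's coordinates, then $W_B=\one-t^2\Pi$ and $W_{B'}=\one-t^2O^T\Pi O$.
We apply~\eqref{eq:plane} with $q=1-t^2$ in each plane.
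Since Alice's entropy does not change, all three rates are at least $\sum_jk(\sigma_j)$, where
\begin{equation}\label{eq:k}
k(\sigma):=\frac1{\ln2}\int_0^1\arsinh\Big(\frac{\sigma t^2}{2\sqrt{1-t^2}}\Big)\frac{dt}{t^2}.
\end{equation}

To attain these rates on all inputs, we use two known results for finite-dimensional systems.
\begin{itemize}
\item[(M)] \emph{Minimax}~\cite[Section~III]{CJT}.
Let $f(\mathcal N,\rho)$ be the root fidelity between the outputs of a channel $\mathcal N$ and of a fixed target channel on a purification of $\rho$.
It is concave in $\mathcal N$ and convex in $\rho$.
Hence $\sup_{\mathcal N}\inf_\rho f=\inf_\rho\sup_{\mathcal N}f$ when $\mathcal N$ ranges over a convex set of channels.
\item[(E)] \emph{Entropy accumulation}~\cite[Theorem~4.1, with trivial memory]{MFSR}.
Apply $n$ copies of a channel with output $MT$ to any joint state of its $n$ inputs and a reference $R$.
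Then the smooth min-entropy satisfies $H_{\min}^\epsilon(M^n|T^nR)\ge n\min H(M|TR')-O(\sqrt n)$.
The minimum is over single inputs with an arbitrary reference $R'$, and the constant depends only on $\epsilon$ and $\dim M$.
\end{itemize}

\begin{proposition}\label{prop:gate}
The gate $U=\exp(i\theta\,\mathsf X\otimes\mathsf X/2)$ can be simulated at the rates $C_\to=C_\leftarrow=E=k(|\sin\theta|)$.
\end{proposition}
\begin{proof}
Take a fermionic zigzag from $\psi$ to $\phi$, as constructed above, with ascent $u\le k(|\sin\theta|)+\delta$.
All its systems are finite-dimensional.
As in the proof of Proposition~\ref{prop:ach}, it gives a sequence of local partial isometries and quantum messages that maps $\psi$ to $\phi$.
Every input vector is obtained from $\psi$ by an operator on $R$.
The same sequence therefore implements $U$ exactly on every input.

When the $j$-th message $M_j$ is sent, the input has been mapped isometrically to $S_jM_jT_j$, where the sender keeps $S_j$ and the receiver holds $T_j$.
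For an input state $\rho$, put $a_j(\rho)=H(M_j|S_j)$ and $b_j(\rho)=H(M_j|T_j)$.
Both functions are concave.
Let $\pi$ be the maximally mixed input.
By the proof of Proposition~\ref{prop:ach}, the sum of $a_j(\pi)+b_j(\pi)$ over the messages of either party is $u$, and the sum of $b_j(\pi)$ over all messages is $u$.

We now make $\pi$ the worst input.
The gate commutes with $\mathsf X\otimes\one$, $\one\otimes\mathsf X$ and $\mathsf Z\otimes\mathsf Z$.
It also commutes with the antiunitary given by complex conjugation followed by $\mathsf Z\otimes\one$.
These four operations generate a group of $16$ maps $g$ on states.
The average of $g(\rho)$ is $\pi$ for every $\rho$, since the first three leave only the Pauli operators $\one$ and $\mathsf X\otimes\mathsf X$ invariant and the fourth changes the sign of the latter.
Conjugating the whole sequence by $g$ gives another exact implementation of $U$, with entropies $a_j(g(\rho))$ and $b_j(g(\rho))$.
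Let the parties run these implementations controlled on $\frac14\sum_g\ket g\ket g$.
This state consists of four ebits and is returned at the end.
Both parties hold a copy of $g$, so the new conditional entropies are the averages over $g$.
By concavity, they are at most $a_j(\pi)$ and $b_j(\pi)$ for every input.

Next, fix any \emph{known} pure input for $n$ gates and a reference, and run $n$ copies of this implementation in parallel.
On purified inputs, $H(M_j|T_jR')=-H(M_j|S_j)$.
So (E), applied to $T_j$ and then to $S_j$, verifies the hypotheses of Lemma~\ref{lem:redist} for $M_j^n$ with
\begin{equation*}
a=na_j(\pi)+O(\sqrt n),\qquad b=nb_j(\pi)+O(\sqrt n).
\end{equation*}
Letting $\epsilon\to0$ slowly, we obtain a protocol for this input that uses $nu+o(n)$ bits in each direction and $nu+o(n)$ net ebits.
It needs a stock of at most $c_0n$ ebits, for some constant $c_0$.
Its schedule, its ebit counts and its vanishing error bound do not depend on the input.

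To dispense with returned ebits, process $p$ blocks of $n$ gates in succession.
Treat the other blocks as part of the reference, and reuse the stock.
This takes $p(nu+o(n))+c_0n$ ebits in total, a rate below $u+\delta$ for fixed large $p$.
Other block lengths are handled by adding dummy gates.

Finally, the channels implemented by protocols with this schedule and this number of ebits form a convex set, because shared randomness is free.
Every input is served by some member of the set with a uniformly vanishing error.
By (M), a single member serves all inputs with vanishing error.
\end{proof}

Worst-case errors add under composition, so the factors of a free-fermion gate can be simulated one after another.
Together with the converse, this gives our second theorem.

\begin{theorem}\label{thm:gate}
Let $U$ be a free-fermion gate on finitely many qubits, and let $\sigma_j$ be the singular values of $O_{A,B}$.
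A triple $(C_\to,C_\leftarrow,E)$ is achievable for the simulation of $U$ on worst-case inputs if and only if
\begin{equation*}
\min\{C_\to,C_\leftarrow,E\}\ge\sum_jk(\sigma_j),
\end{equation*}
with $k$ as in~\eqref{eq:k}.
In particular, the optimal rate is $k(|\sin2\alpha|)+k(|\sin2\beta|)$ for $\exp(i\alpha\,\mathsf X\otimes\mathsf X+i\beta\,\mathsf Y\otimes\mathsf Y)$, and it is $k(|\sin(\varphi/2)|)$ for the controlled phase $\operatorname{diag}(1,1,1,e^{i\varphi})$.
\end{theorem}

The last statement holds because the controlled phase is locally equivalent to $\exp(i\varphi\,\mathsf X\otimes\mathsf X/4)$.
Every two-qubit controlled gate is locally equivalent to a controlled phase.
The value $k(1)=1$ recovers the cost of a CNOT, and the controlled phase with $\varphi=\pi/2$ costs $k(1/\sqrt2)\approx0.73$.
The question whether worst-case inputs cost more than the maximally entangled input was raised in~\cite{WSM}.
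For free-fermion gates with unrestricted rounds, they do not.

\appendices
\section{Proof of Lemma~\ref{lem:redist}}\label{app:redist}
\begin{proof}
Embed $M$ into $m$ qubits, where $m$ is the least integer that is at least $\log\dim M$ and at least $\max\{a,b\}+2\log(1/\epsilon)$.
Divide the qubits into registers $M_1,M_2,M_3$ of sizes
\begin{equation*}
m_1=\Big\lfloor\frac{m-a}2-\log\frac1\epsilon\Big\rfloor,\qquad
m_2=\Big\lfloor\frac{m-b}2-\log\frac1\epsilon\Big\rfloor,\qquad
m_3=m-m_1-m_2 .
\end{equation*}
All three numbers are nonnegative.
The decoupling theorem~\cite{DBWR} states that if a subnormalized state $\omega$ satisfies $\omega_{MO}\le2^a\,\one\otimes\sigma_O$, then after a Haar-random unitary on $M$ the marginal on $M_1O$ has expected trace-norm distance at most $2^{(a+2m_1-m)/2}\le\epsilon$ from $\pi_{M_1}\otimes\omega_O$.
Here $\pi$ is maximally mixed.
We apply this with $O=TR$, and likewise to $M_2$ with $O=SR$.
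Adding the two expectations, we find a single unitary for which the rotated state $\xi'$ satisfies
\begin{equation*}
\|\xi'_{M_1TR}-\pi_{M_1}\otimes\xi_{TR}\|_1+\|\xi'_{M_2SR}-\pi_{M_2}\otimes\xi_{SR}\|_1\le6\epsilon .
\end{equation*}

The parties take $m_1$ ebits, and the receiver calls his halves $M_1$.
The state of $M_1TR$ is then $\pi_{M_1}\otimes\xi_{TR}$.
By Uhlmann's theorem, the sender can produce $\xi'$ up to error $O(\sqrt\epsilon)$, while holding $SM_2M_3$.
She teleports $M_3$.
By Uhlmann's theorem again, the receiver can turn $M_1M_3T$ into $MT$ and a register that is maximally entangled with $M_2$, up to error $O(\sqrt\epsilon)$.
The protocol sends $2m_3\le a+b+4\log(2/\epsilon)$ bits.
It has $\ein=m_1+m_3$ and $\eout=m_2$, so the net cost is $m-2m_2\le b+2\log(2/\epsilon)$ ebits.
\end{proof}

\section{Proof of the Estimates~\eqref{eq:cont}}\label{app:cont}
\begin{proof}
Write $X=X_k$.
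The actual and ideal final states are within $o(1)$ of each other, and both have the marginal $\psi_X^{\otimes n}$.
The ideal state has $I(X^n:\tilde B\Theta)=nI(X:B')_\phi$.
If $X$ is finite-dimensional, the first estimate is the Alicki--Fannes inequality~\cite{AF}, whose bound does not depend on the dimension of $\tilde B\Theta$.

In general, let $\Pi$ be a finite-rank spectral projector of $\psi_X$.
Split $X$ into $X'X''$ by the isometry
\begin{equation*}
\ket y\mapsto\Pi\ket y\otimes\ket\bot+\ket\bot\otimes(\one-\Pi)\ket y,
\end{equation*}
where $\ket\bot$ is an added orthogonal vector.
Then $X'$ is finite-dimensional.
Since $H(X)<\infty$, we can make $H(X'')$ arbitrarily small by enlarging $\Pi$.
For both final states,
\begin{equation*}
0\le I(X^n:\tilde B\Theta)-I(X'^n:\tilde B\Theta)=I(X''^n:\tilde B\Theta|X'^n)\le2nH(X'').
\end{equation*}
The first estimate thus follows from the finite-dimensional case.

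For the second estimate, fix $\eta>0$ and put $s=n(H(A')_\phi-2\eta)+\eout$.
By typicality, for each value of $\Theta$ the ideal marginal on $\tilde A$ is within $o(1)$ of an operator of norm at most $2^{-s-n\eta}$.
The actual marginal has at most $2^s$ eigenvalues larger than $2^{-s}$.
On average over $\Theta$, their total weight is therefore at most $2^{-n\eta}+o(1)$.
Hence $H(\tilde A|\Theta)\ge(1-o(1))s$.
Since $s=O(n)$ and $\eta$ is arbitrary, the second estimate follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{DY} I. Devetak and J. Yard, ``Exact cost of redistributing multipartite quantum states,'' \emph{Phys. Rev. Lett.}, vol.~100, 230501, 2008.
\bibitem{QRST} C. H. Bennett, I. Devetak, A. W. Harrow, P. W. Shor, and A. Winter, ``The quantum reverse Shannon theorem and resource tradeoffs for simulating quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{CJT} M. X. Cao, R. Jain, and M. Tomamichel, ``Quantum channel simulation in fidelity is no more difficult than state splitting,'' arXiv:2403.14416, 2024.
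\bibitem{EJPP} J. Eisert, K. Jacobs, P. Papadopoulos, and M. B. Plenio, ``Optimal local implementation of nonlocal quantum gates,'' \emph{Phys. Rev. A}, vol.~62, 052317, 2000.
\bibitem{CDKL} J. I. Cirac, W. D\"ur, B. Kraus, and M. Lewenstein, ``Entangling operations and their implementation using a small amount of entanglement,'' \emph{Phys. Rev. Lett.}, vol.~86, 544, 2001.
\bibitem{SS} L. Schmitt and D. Sutter, ``Essentially optimal gate teleportation,'' arXiv:2608.24345, 2026.
\bibitem{BHLS} C. H. Bennett, A. W. Harrow, D. W. Leung, and J. A. Smolin, ``On the capacities of bipartite Hamiltonians and unitary gates,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.
\bibitem{WSM} E. Wakakuwa, A. Soeda, and M. Murao, ``A coding theorem for bipartite unitaries in distributed quantum computation,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
\bibitem{OW} J. Oppenheim and A. Winter, ``Uncommon information (the cost of exchanging a quantum state),'' arXiv:quant-ph/0511082, 2005.
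\bibitem{Tou} D. Touchette, ``Quantum information complexity,'' in \emph{Proc. 47th ACM STOC}, 2015.
\bibitem{BGPW} M. Braverman, A. Garg, D. Pankratov, and O. Weinstein, ``From information to exact communication,'' in \emph{Proc. 45th ACM STOC}, 2013.
\bibitem{YBW} M.-Y. Ye, Y.-K. Bai, and Z. D. Wang, ``Quantum state redistribution based on a generalized decoupling,'' \emph{Phys. Rev. A}, vol.~78, 030302, 2008.
\bibitem{BCT} M. Berta, M. Christandl, and D. Touchette, ``Smooth entropy bounds on one-shot quantum state redistribution,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{Wee} C. Weedbrook \emph{et al.}, ``Gaussian quantum information,'' \emph{Rev. Mod. Phys.}, vol.~84, 621, 2012.
\bibitem{Bra} S. Bravyi, ``Lagrangian representation for fermionic linear optics,'' \emph{Quantum Inf. Comput.}, vol.~5, 2005.
\bibitem{CH} H. Casini and M. Huerta, ``Entanglement entropy in free quantum field theory,'' \emph{J. Phys. A}, vol.~42, 504007, 2009.
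\bibitem{Ame} Y. Ameur, ``The Calder\'on problem for Hilbert couples,'' \emph{Ark. Mat.}, vol.~41, 2003.
\bibitem{LS} C.-K. Li and N.-S. Sze, ``Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations,'' \emph{Proc. Amer. Math. Soc.}, vol.~136, 2008.
\bibitem{MFSR} T. Metger, O. Fawzi, D. Sutter, and R. Renner, ``Generalised entropy accumulation,'' \emph{Commun. Math. Phys.}, vol.~405, 2024.
\bibitem{DBWR} F. Dupuis, M. Berta, J. Wullschleger, and R. Renner, ``One-shot decoupling,'' \emph{Commun. Math. Phys.}, vol.~328, 2014.
\bibitem{AF} R. Alicki and M. Fannes, ``Continuity of quantum conditional information,'' \emph{J. Phys. A}, vol.~37, L55, 2004.
\end{thebibliography}
\end{document}
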